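# A Smoothing Newton Method with a Universal Linear Rate for Randomly Rotated Monotone Complementarity Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing Newton methods for the second-order cone complementarity problem (SOCCP) need few iterations on random test problems, which their local theory does not explain. We study monotone problems whose mapping is rotated by a uniformly random orthogonal matrix. Our method uses Gaussian smoothing and takes one projected, slightly perturbed Newton step for each value of the outside parameter. Suppose that the cone is self-dual and that the mapping, possibly nonlinear, is μ-strongly monotone and L-Lipschitz. With high probability, the relative error after $k\le\lceil2\log_2(1/\varepsilon)\rceil$ steps is at most $2^{-k/2}+\varepsilon$, provided that the dimension exceeds a fixed power of $L/(\mu\varepsilon)$. For two arbitrary maximal monotone operators in random relative position, $O(\log(1/\varepsilon))$ steps give relative residual ε with high probability, provided that a solution exists and the dimension exceeds a fixed power of $1/\varepsilon$. Each step uses exact Gaussian averages of the two resolvents and one linear system.

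## 1. Introduction

Let $\mathcal K\subset R^n$ be a product of second-order cones. The SOCCP asks for $(x,y)$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad x^Ty=0,\qquad y=f(x).\tag{1.1}$$

Smoothing functions for (1.1) were constructed by Fukushima, Luo and Tseng [7]. Hayashi, Yamashita and Fukushima [10] based an algorithm on the natural residual, and Sagara [18] based one on the Fischer-Burmeister function. A central question in [18] is how to update the outside parameter $t$. The answer given there keeps the smoothed Jacobian close to the subdifferential and is used to obtain local quadratic convergence. No global rate is obtained, although the experiments report four iterations on random problems for each of $n=500,800,1000$.

We give an update rule with a global rate on random problems. Let $A,B$ be maximal monotone operators on $R^n$, and let $U$ be uniformly (Haar) distributed on the orthogonal group. We consider

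$$-y\in A(x),\qquad y\in B_U(x):=UB(U^Tx).\tag{1.2}$$

If $A$ is the normal cone operator of $\mathcal K$, this is (1.1) with $f=B_U$. After a translation, (1.2) also covers $f(x)=M(x-x_0)+y_0$ with an orthogonally invariant monotone matrix $M$. These include the test problems of [10, 18], with Gaussian in place of uniform entries. Conic programs with a Gaussian constraint matrix and a planted feasible pair are covered in the same way.

There is an absolute constant $C$ such that, for $0<\varepsilon\le1/10$, each of the following holds with probability at least $1-\exp(-n^{1/5})$.

1. Let $A$ be the normal cone operator of any self-dual cone, and let $B$ be μ-strongly monotone and $L$-Lipschitz. If $n\ge(L/\mu\varepsilon)^C$, the relative error after $k\le\lceil2\log_2(1/\varepsilon)\rceil$ steps is at most $2^{-k/2}+\varepsilon$. The outside parameter equals the root mean square error, up to the same tolerance (Theorem 5.2).
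2. Let $A,B$ be arbitrary and $n\ge\varepsilon^{-C}$. If (1.2) is solvable, then $C\log(1/\varepsilon)$ steps give relative residual ε (Theorem 5.3).
3. Let $A$ be arbitrary and $B$ as in 1. With restarts, $C\log(L/\mu\varepsilon)$ steps give relative error ε already for $n\ge((L/\mu)\log(1/\varepsilon))^C$. Each restart solves an auxiliary nonlinear system in $O(\log(L/\mu\varepsilon))$ unknowns, whose cost we do not estimate (Theorem 5.4).

No differentiability, strict complementarity or nondegeneracy is assumed. In 1 and 2, the method is initialized by at most four scalars that do not depend on $U$.

We count Newton steps and assume that Gaussian averages of the resolvents, and their Jacobians, are available exactly. For (1.1) with affine $f$, these reduce to integrals of dimension at most three for each cone. The exponent $C$ is not optimized, so the theorems do not cover the problem sizes in [18]. We also claim nothing for the Fischer-Burmeister iteration itself.

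The global bounds known to us for such problems grow polynomially in the size of the problem, the condition number or $1/\varepsilon$. Dai, Diao, Liu and Zhang [6] prove a polynomial bound for a smoothing Newton method in symmetric cone programming. For random linear programs, bounds polynomial in $n$ appear in [1, 21, 22]. For general monotone inclusions, Halpern's iteration needs $O(1/\varepsilon)$ resolvent evaluations, which is optimal in the worst case [12, 16]. Its steps are cheaper than ours. The closest work on rotationally invariant models concerns approximate message passing [9, 13, 17], and state evolution beyond first-order methods is developed in [4].

Several ingredients come from earlier work. Smoothing a projection by convolution is studied in [20], and linearization under a Gaussian law is used in filtering [8]. The trace correction, the initial balance equations and conditioning on a Haar matrix come from [13, 17]. Orthogonal increments with a martingale structure were used by Subag [19] and Montanari [15].

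The new point is a cancellation. The mean square distance between the true and the smoothed Jacobians bounds the linearization error, with a factor $1/2$. The same quantity is a lower bound for the damping in the Newton system. Their ratio is therefore independent of the problem.

Section 2 contains preliminaries, and Section 3 treats Gaussian smoothing. Section 4 prepares the parameter update. Section 5 gives the algorithm and its iteration bounds. One existence proof is deferred to the Appendix.

We use the normalized inner product $\langle x,y\rangle=x^Ty/n$ and its norm $|x|$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\nabla g$ is the Jacobian of $g$. The letter ξ denotes a standard Gaussian vector, so that $E|\xi|^2=1$. The orthogonal projector onto $F$ is $P_F$, and $C$ denotes absolute constants that may change from line to line.

## 2. Some preliminaries

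### 2.1 Admissible pairs

For two points $z,\bar z$ we write $\delta z=z-\bar z$ and $\delta g=g(z)-g(\bar z)$.

**Definition 2.1** *Let $\kappa\ge2$. A pair $(g,h)$ of κ-Lipschitz self-maps of a Euclidean space is admissible if, for some $\vartheta\in[-\kappa,\kappa]$, all increments satisfy*

$$|\delta g|^2+\vartheta\langle\delta z,\delta g\rangle\le|\delta z|^2,\qquad |\delta h|^2-\vartheta\langle\delta w,\delta h\rangle\le(1-1/\kappa)|\delta w|^2.\tag{2.1}$$

These are Lipschitz bounds for $g+\frac\vartheta2I$ and $h-\frac\vartheta2I$. Hence admissibility is preserved when either map is replaced by an average of its translates, by its Jacobian at a point, or by an orthogonal conjugate. It is also preserved when both maps are compressed to a subspace.

**Lemma 2.1** *For an admissible pair,*

$$|\delta z|+|\delta w|\le4\kappa^4\big(|\delta w-\delta g|+|\delta z-\delta h|\big),$$

*and the system*

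$$w=g(z),\qquad z=h(w)\tag{2.2}$$

*has a unique solution $(z^*,w^*)$.*

Proof. Let ϱ be the sum in parentheses. Adding the inequalities (2.1) gives

$$|\delta w|^2\le\kappa^2(|\delta z|+|\delta w|)\varrho.$$

Also $|\delta z|\le\kappa|\delta w|+\varrho$. The estimate is immediate if $|\delta w|\le\varrho$. Otherwise $|\delta z|+|\delta w|\le2\kappa|\delta w|$, so $|\delta w|\le2\kappa^3\varrho$, and it follows again.

Thus $(z,w)\mapsto(w-g(z),z-h(w))$ is injective with closed range. The range is open by invariance of domain, so the map is onto. q.e.d.

### 2.2 Reformulation of the problem

We call a map $B:R^n\to R^n$ *η-regular*, where $0<\eta\le1/2$, if

$$\langle\delta x,\delta B\rangle\ge\eta(|\delta x|^2+|\delta B|^2).$$

For $\gamma,\gamma'>0$ put

$$z=\frac{\gamma x-y}{\sqrt\gamma},\qquad w=\frac{\gamma'x+y}{\sqrt{\gamma'}}.\tag{2.3}$$

By Minty's theorem [3], resolvents of maximal monotone operators are single-valued and everywhere defined. Hence $-y\in A(x)$ can be written as $w=g(z)$, and $y\in B(x)$ as $z=h_0(w)$. Problem (1.2) becomes (2.2) with

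$$h(w)=Uh_0(U^Tw).\tag{2.4}$$

**Lemma 2.2** *If $B$ is η-regular and $\gamma,\gamma'\in[\eta,1/\eta]$, then $(g,h)$ is admissible with $\kappa=\eta^{-2}$ and $\vartheta=(\gamma-\gamma')/\sqrt{\gamma\gamma'}$.*

Proof. Expanding (2.3) gives

$$|\delta w|^2-|\delta z|^2+\vartheta\langle\delta z,\delta w\rangle=(4+\vartheta^2)\langle\delta x,\delta y\rangle.$$

The right side is nonpositive along $-y\in A(x)$. Along $y=B_U(x)$ it is at least $4\eta|\delta w|^2/(\gamma'+1/\gamma')\ge2\eta^2|\delta w|^2$. This proves (2.1), which in turn gives the Lipschitz constant $1+|\vartheta|\le\kappa$. q.e.d.

The Cayley transform $C_A=2(I+A)^{-1}-I$ is nonexpansive. With $u=x-y$ and $v=x+y$, problem (1.2) reads

$$v=C_A(u),\qquad u=C_{B_U}(v).$$

Conversely, a ρ-Lipschitz map $S$ with $\rho<1$ is the Cayley transform of the map $\frac12(u+S(u))\mapsto\frac12(u-S(u))$, which is $(1-\rho)/4$-regular.

### 2.3 Concentration

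From now on $C_0$ is a sufficiently large absolute constant, and

$$\kappa\ge2,\qquad0<\beta\le\kappa^{-C_0},\qquad n\ge\beta^{-C_0}.\tag{2.5}$$

The constants $C$ in our estimates do not depend on $C_0$ until Section 5.3, where $C_0$ has been fixed. We write $O^*(n^{-c})$ for a scalar or vector of size at most $(\beta^{-1}\log n)^Cn^{-c}$. In particular, each term $O^*(n^{-1/8})$ below has size at most $\beta^4$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n\exp(-n^{1/4}/2)$.

Let φ be ℓ-Lipschitz for $|\cdot|$. Gaussian concentration and the Poincaré inequality [11] give

$$\Pr\big(|\varphi(\xi)-E\varphi|>\ell u/\sqrt n\big)\le2e^{-u^2/2},\qquad\operatorname{Var}\varphi\le\ell^2/n.$$

Take $u=n^{1/8}$. For ℓ-Lipschitz vector functions $X,Y$ of ξ, the following then hold w.o.p.

- **(G1)** $\varphi=E\varphi+O(\ell n^{-3/8})$. If $\varphi\ge0$, also $\varphi=(E\varphi^2)^{1/2}+O(\ell n^{-3/8})$.
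- **(G2)** If $E|X|^2,E|Y|^2\le\ell^2$, then $\langle X,Y\rangle=E\langle X,Y\rangle+O(\ell^2n^{-3/8})$.
- **(G3)** If $EX=0$ and $F$ is a fixed subspace with $\dim F\le n^{1/4}$, then $|P_FX|=O(\ell n^{-3/8})$.

For (G2), apply (G1) to $|X\pm Y|$. For (G3), use (G1) and $E|P_FX|^2\le\ell^2\dim F/n$.

We also use concentration on $SO(N)$ [14, Chapter 5]. If the gradient of Θ has Frobenius norm at most ℓ, then

$$Ee^{u(\Theta-E\Theta)}\le e^{Cu^2\ell^2/N}\qquad(u\in R).\tag{2.6}$$

## 3. Gaussian smoothing functions and their properties

For a κ-Lipschitz map $g$ and $t>0$, define

$$g_t(z)=Eg(z+t\xi),\qquad J=\nabla g_t(z)=E\nabla g(z+t\xi)=t^{-1}E[g(z+t\xi)\xi^T].$$

We need four scalar functions of $(z,t)$:

$$d=\frac{\operatorname{tr}J}n,\qquad a=\frac{\|J\|_F^2}n,\qquad D=\frac{E\|\nabla g(z+t\xi)\|_F^2}n,\qquad\nu=E|g(z+t\xi)-g_t(z)|^2.$$

The difference $D-a=E\|\nabla g(z+t\xi)-J\|_F^2/n$ is an averaged counterpart of the Jacobian distance estimated in [18]. The next lemma is a known refinement of the Poincaré inequality; see [5].

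**Lemma 3.1** $\quad0\le\nu-at^2\le\frac12t^2(D-a)$.

Proof. Let $c_j$ be the mean of $|\cdot|^2$ for the degree $j$ Hermite component of $\xi\mapsto g(z+t\xi)$. Then $c_1=at^2$, $\sum_{j\ge1}c_j=\nu$ and $\sum_{j\ge1}jc_j=Dt^2$. Now use $j\ge2$ in the remaining terms. q.e.d.

Primes denote the corresponding quantities for $h$ at $(w,t')$. Differentiating (2.1) and summing over an orthonormal basis gives

$$a\le D\le1-\vartheta d,\qquad a'\le D'\le1-1/\kappa+\vartheta d'.\tag{3.1}$$

**Lemma 3.2** *The functions $g_t(z)$, $\sqrt\nu$ and $td$ are κ-Lipschitz for the distance $|\delta z|+|\delta t|$. Moreover $|d|\le\kappa$ and $\nu\le\kappa^2t^2$.*

Proof. The map $(z,t)\mapsto g(z+t\xi)$ is κ-Lipschitz into $L^2$, and $td=E\langle g(z+t\xi),\xi\rangle$. The two bounds follow from the Lipschitz property of $g$. q.e.d.

The next lemma describes a Gaussian step whose variance is subtracted from $t^2$.

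**Lemma 3.3** *Let $0\le s<t\le1$ and $\hat t=\sqrt{t^2-s^2}\ge\beta/2$, and put*

$$\mathcal R=g_{\hat t}(z+s\xi)-g_t(z)-sJ\xi.$$

*Fix a subspace $F$ with $\dim F\le n^{1/4}$, a matrix $S$ with $\|S\|\le2\kappa$, and a vector $b$ with $|b|\le2$. Then w.o.p. each of*

$$d(z+s\xi,\hat t)-d(z,t),\qquad\nu(z+s\xi,\hat t)+|\mathcal R|^2+as^2-\nu(z,t),\qquad P_F\mathcal R,\qquad\langle\mathcal R,S\xi+b\rangle$$

*is $O^*(n^{-3/8})$.*

Proof. Gaussian variances add under convolution. Hence $E\mathcal R=0$, $E\mathcal R\xi^T=0$ and $Ed(z+s\xi,\hat t)=d(z,t)$. The law of total variance gives

$$\nu(z,t)=E\nu(z+s\xi,\hat t)+as^2+E|\mathcal R|^2.$$

So all four quantities have mean zero. The map $\mathcal R$ is $2\kappa$-Lipschitz in ξ. Apply Lemma 3.2 and (G1)–(G3). q.e.d.

## 4. Update of the outside parameters

We shall keep the iterates in a position where the solution looks like $z+t\xi$ to $g$ and like $w+t'\xi$ to $h$. The following conditions express this without reference to the solution.

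A *state* consists of a subspace $F$, points $z,w\in F$ and parameters $t,t'>0$. With $P=I-P_F$, put

$$e=P_Fg_t(z)-w,\qquad\Lambda=t'^2-\nu-|Pg_t(z)|^2,$$

$$e'=P_Fh_{t'}(w)-z,\qquad\Lambda'=t^2-\nu'-|Ph_{t'}(w)|^2.$$

**Definition 4.1** *A state with $t,t'\le\tau$ is balanced at scale τ if*

$$e=e'=0,\qquad d=d'=0,\qquad\Lambda=\Lambda'=\beta^2\tau^2.\tag{4.1}$$

*It is nearly balanced if $|d|,|d'|\le2\beta^2$ and $\Lambda,\Lambda'\in[\beta^2\tau^2/2,\,3\beta^2\tau^2]$.*

**Proposition 4.1** *Let $A,B$ be η-regular and $\kappa=\eta^{-2}$. Let $\bar x,\bar y\in F$ and*

$$\varrho=|A(\bar x)+\bar y|+|B_U(\bar x)-\bar y|>0.$$

*There are $\gamma,\gamma'\in[\eta,1/\eta]$ and a state on $F$ that is balanced at scale $\tau=\kappa^C\varrho$.*

The proof is in the Appendix. System (4.1) has $2\dim F+4$ unknowns and depends on $U$ only through the restriction of $U^T$ to $F$. For $F=\{0\}$ it consists of four scalar equations independent of $U$. When it has several solutions, we take the lexicographically smallest.

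We next show that a Newton system with trace-free Jacobians has an almost Gaussian solution.

**Proposition 4.2** *Let $\mathcal E,\mathcal E'\subset R^n$ be subspaces of equal dimension at least $n-n^{1/4}$. Let $S,S'$ be linear maps on $\mathcal E,\mathcal E'$ with trace zero and norm at most $2\kappa$. Suppose that $\alpha=\|S\|_F^2/n$ and $\alpha'=\|S'\|_F^2/n$ satisfy*

$$\alpha,\alpha'\le2,\qquad\alpha\alpha'\le1-1/(2\kappa).$$

*Let $r\in\mathcal E$ and $r'\in\mathcal E'$ satisfy $|r|,|r'|\le2$. Suppose that, for every isometry $V:\mathcal E'\to\mathcal E$, the coefficient matrix of*

$$Vq=Sp+r,\qquad V^Tp=S'q+r'\tag{4.2}$$

*has an inverse of norm at most $\kappa^C$. Define $s,s'\ge0$ by*

$$s'^2=\alpha s^2+|r|^2,\qquad s^2=\alpha's'^2+|r'|^2.\tag{4.3}$$

*Then a uniformly random $V$ can be coupled with standard Gaussian vectors $\xi\in\mathcal E$, $\xi'\in\mathcal E'$ so that w.o.p.*

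$$p=s\xi+O^*(n^{-3/8}),\qquad q=s'\xi'+O^*(n^{-3/8}).$$

Proof. Let $m=\lceil4\kappa\log n\rceil$. For independent standard Gaussian vectors $\xi_i\in\mathcal E$ and $\xi_i'\in\mathcal E'$, define recursively

$$b_1'=r',\qquad b_i=\sigma_iS\xi_i+1_{\{i=1\}}r,\qquad b_{i+1}'=\sigma_i'S'\xi_i',$$

where $\sigma_i^2=E|b_i'|^2$ and $\sigma_i'^2=E|b_i|^2$. These variances are deterministic and bounded by an absolute constant. From $i=2$ on, they decrease with ratio $\alpha\alpha'$. Their sums solve (4.3), so they equal $s^2$ and $s'^2$. The tails beyond $m$ are $O^*(n^{-2})$.

We construct the coupling by revealing $Vb_1',V^Tb_1,Vb_2',\dots,V^Tb_m$ in this order. Before $Vb_i'$ is revealed, $V$ is known on a subspace $W'$ of dimension at most $2m$. It is conditionally uniform between the complements of $W'$ and $W=VW'$. We may therefore choose a standard Gaussian $\xi_i$, independent of the past, with

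$$Vb_i'=VP_{W'}b_i'+|b_i'-P_{W'}b_i'|\,\frac{\xi_i-P_W\xi_i}{|\xi_i-P_W\xi_i|}.$$

The parts of $\xi_i$ not determined by this identity are drawn independently, so conditional uniformity persists. It follows that

$$|Vb_i'-\sigma_i\xi_i|\le2|P_{W'}b_i'|+2\sigma_i|P_W\xi_i|+\big||b_i'|-\sigma_i|\xi_i|\big|.$$

The last two terms are $O^*(n^{-3/8})$ by (G1) and (G3). The first term vanishes for $i=1$. For $i>1$, we have $W'\subset W_0'+\operatorname{span}(\xi_{i-1}')$, where $W_0'$ was known before $\xi_{i-1}'$ was drawn. By (G3), the projections of $b_i'$ and $\xi_{i-1}'$ on $W_0'$ are $O^*(n^{-3/8})$. Since $\operatorname{tr}S'=0$, (G2) gives $\langle b_i',\xi_{i-1}'\rangle=O^*(n^{-3/8})$. As $|\xi'_{i-1}|$ is close to 1, the first term has the same order.

The queries $V^Tb_i$ are treated in the same way. The additional term $r$ in $b_1$ is harmless, because the known subspace then lies in $\operatorname{span}(\xi_1)$. Thus w.o.p.

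$$Vb_i'=\sigma_i\xi_i+O^*(n^{-3/8}),\qquad V^Tb_i=\sigma_i'\xi_i'+O^*(n^{-3/8})\qquad(i\le m).$$

Put $\hat p=\sum_{i\le m}\sigma_i\xi_i$ and $\hat q=\sum_{i\le m}\sigma_i'\xi_i'$. Then

$$S\hat p+r=\sum_{i\le m}b_i,\qquad S'\hat q+r'=\sum_{i\le m+1}b_i'.$$

So $(\hat p,\hat q)$ solves (4.2) up to $O^*(n^{-3/8})$. By the bound on the inverse, it is within $O^*(n^{-3/8})$ of $(p,q)$. Finally, $\hat p$ and $\hat q$ are isotropic Gaussian vectors whose variances are $s^2$ and $s'^2$ up to the tails. q.e.d.

## 5. Algorithm and its properties

### 5.1 Algorithm

**Algorithm 5.1**

**Step 0.** Take a state balanced at scale τ. Put $T=\lceil2\log_2(1/\beta)\rceil$ and $k=0$.

**Step 1.** Let $P=I-P_F$, $J=\nabla g_t(z)$ and $J'=\nabla h_{t'}(w)$. Put

$$\omega=\frac{\operatorname{tr}(PJP)}{\operatorname{tr}P},\qquad\omega'=\frac{\operatorname{tr}(PJ'P)}{\operatorname{tr}P}.$$

Draw independent vectors $\zeta,\zeta'$, each distributed as $n^{-1/4}\tau\xi$.

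**Step 2.** Solve the linear system

$$\begin{aligned}\Delta w&=P\big[g_t(z)-w+(J-\omega I)\Delta z+\zeta\big],\\ \Delta z&=P\big[h_{t'}(w)-z+(J'-\omega'I)\Delta w+\zeta'\big].\end{aligned}\tag{5.1}$$

**Step 3.** Replace $z,w,F$ by $z+\Delta z$, $w+\Delta w$, $F+\operatorname{span}(\Delta z,\Delta w)$. Update the outside parameters by

$$t^2:=t^2-|\Delta z|^2,\qquad t'^2:=t'^2-|\Delta w|^2.\tag{5.2}$$

Report failure if either value is nonpositive or the new state is not nearly balanced.

**Step 4.** Set $k:=k+1$. Stop if $k=T$, and otherwise return to Step 1.

Without $P$, the trace shifts and the noise, (5.1) is the ordinary Newton equation for the smoothed system. These three modifications prevent small errors from being amplified at each step. There is no line search.

### 5.2 Convergence

Let $(g,h_0)$ be admissible and let $h$ be given by (2.4). We allow several consecutive runs with the same κ and β, and with at most $n^{1/50}$ steps in total. The subspace $F$ starts as $\{0\}$ and is kept between runs.

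The *history* consists of the vectors $U^T\zeta'$, $\Delta z$, $\Delta w$, $U^T\Delta z$ and $U^T\Delta w$ from all completed steps. It determines $F$ and the restriction of $U^T$ to $F$. The pair $(g,h_0)$, the scale and the initial state of each run are required to be functions of the history.

Let $\mathcal E=F^\perp$ and $\mathcal E'=(U^TF)^\perp$, and let $V:\mathcal E'\to\mathcal E$ be the restriction of $U$. Put $p=\Delta z$ and $q=U^T\Delta w$. Then (5.1) is (4.2) with

$$S=PJP-\omega P,\qquad S'=U^T(PJ'P-\omega'P)U,$$

$$r=P(g_t(z)+\zeta),\qquad r'=U^TP(h_{t'}(w)+\zeta').$$

Gaussian smoothing commutes with rotations, and $w\in F$. Hence $S$, $S'$ and $U^TPh_{t'}(w)$ are functions of the history, as are all quantities in Definition 4.1. The vectors ζ and $U^T\zeta'$ are independent of each other, of $U$ and of the history.

In a nearly balanced state, $|\omega|,|\omega'|\le3\beta^2$. Apply Lemma 2.1 to the compressed Jacobians and absorb the shifts. For every $V$ and every right-hand side, this gives

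$$|p|+|q|\le8\kappa^4(|r|+|r'|).\tag{5.3}$$

A Newton step depends on all of $U$. The next lemma, a change of variables of Kac-Rice type [2], shows that it nevertheless leaves the rest of $U$ close enough to uniform.

**Lemma 5.1** *Given the history, $V$ has a density with respect to the uniform measure whose $L^2$ norm is at most $\exp(n^{1/10})$.*

Proof. We show by induction that the density is proportional to the product, over all completed steps, of the factors

$$|\det(I-SVS'V^T)|.\tag{5.4}$$

Each factor is formed with the spaces and matrices of its own step.

Let $\varphi(V)$ be the density before a step, and condition also on $U^T\zeta'$. Eliminating $p$ from (4.2) gives

$$P\zeta=Vq-SV(S'q+r')-Pg_t(z).$$

For fixed $V$, this is an affine bijection between $q$ and $P\zeta$, with Jacobian (5.4). The joint density of $(V,q)$ is therefore the product of $\varphi(V)$, (5.4) and the Gaussian density of $P\zeta$. For fixed $q$, the last factor depends on $V$ only through $Vq=\Delta w$ and $V(S'q+r')=\Delta z$. It becomes constant when we condition on these vectors. The uniform measure conditioned on them is uniform between the remaining complements. This proves the claim.

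Let Θ be the logarithm of the product after $j$ steps. By (5.3), each matrix in (5.4) has an inverse of norm at most $8\kappa^4$. Hence the gradient of Θ has Frobenius norm at most $j\kappa^C\sqrt n$.

Multiplication of $V$ by a fixed reflection exchanges the two components of the orthogonal group. It changes each matrix in (5.4) by rank at most two, so it changes Θ by at most $Cj\log\kappa$. Applying (2.6) on each component, together with Jensen's inequality, yields

$$Ee^{2\Theta}/(Ee^\Theta)^2\le\exp(j^2\kappa^C).$$

The result follows from $j\le n^{1/50}$ and (2.5). q.e.d.

**Lemma 5.2** *Let the current state be nearly balanced at scale 1, and put $\mathcal M=\max(t^2,t'^2)$. With conditional probability at least $1-\exp(-n^{1/4}/5)$, the following hold for the next state, marked by $+$.*

- **(a)** *$t_+^2,t_+'^2>0$ and $\mathcal M_+\le\frac12\mathcal M+\kappa^C\beta^2$.*
- **(b)** *Each of $d,d',\Lambda,\Lambda'$ changes by at most $10\beta^4$.*
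- **(c)** *$|e_+-e|,\ |e_+'-e'|\le4\beta^2$.*

Proof. By Lemma 5.1 and the Cauchy-Schwarz inequality, it suffices to prove that (a)–(c) hold w.o.p. when $V$ is uniform.

Since $\Lambda>0$, we have $|Pg_t(z)|\le1$. By (G1), w.o.p.

$$|r-Pg_t(z)|\le2n^{-1/4},\qquad\tfrac12n^{-1/4}\le|r|\le2,$$

and the corresponding bounds hold for $r'$. Fix such values of ζ and $U^T\zeta'$. Since $\dim F\le n^{1/4}$,

$$\alpha=a-\omega^2+O^*(n^{-3/4}),\qquad\alpha'=a'-\omega'^2+O^*(n^{-3/4}).\tag{5.5}$$

By (3.1) and (5.3), Proposition 4.2 applies. Its parameters satisfy $s,s'\ge\frac12n^{-1/4}$.

*Proof of (a).* Put $X=t^2-s^2$ and $X'=t'^2-s'^2$. The definition of Λ and (4.3) give

$$X'=\alpha X+c,\qquad c=(\nu-at^2)+\Lambda+\omega^2t^2+O^*(n^{-1/4}).$$

In the same way $X=\alpha'X'+c'$. Lemma 3.1, (3.1) and (5.5) imply

$$\frac{\beta^2}4\le c\le\frac{1-\alpha}2\mathcal M+\kappa^C\beta^2,\qquad\frac{\beta^2}4\le c'\le\frac{1-\alpha'}2\mathcal M+\kappa^C\beta^2.$$

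Now $X=(c'+\alpha'c)/(1-\alpha\alpha')$ and $(1-\alpha')+\alpha'(1-\alpha)=1-\alpha\alpha'$. The denominator therefore cancels in the main term. The same holds for $X'$, and we obtain

$$\beta^2/4\le X,\ X'\le\mathcal M/2+\kappa^C\beta^2.\tag{5.6}$$

Extend the vector ξ of Proposition 4.2 to a standard Gaussian vector in $R^n$ by an independent component in $F$. By (G1) and (G3),

$$\Delta z=s\xi+O^*(n^{-3/8}),\qquad t_+=\sqrt X+O^*(n^{-3/8}).\tag{5.7}$$

The same holds for $U^T\Delta w$ and $t_+'$. This proves (a).

*Proof of (b) and (c).* By (5.6), Lemma 3.3 applies with $\hat t=\sqrt X$. Combining it with (5.7) and Lemma 3.2 gives, up to errors $O^*(n^{-3/8})$,

$$d_+=d,\qquad\nu_++|\mathcal R|^2=\nu-as^2,\qquad g_{t_+}(z_+)=g_t(z)+J\Delta z+\mathcal R.\tag{5.8}$$

We claim that $\mathcal R$ is almost orthogonal to $F_+$. We have

$$\Delta w=sS\xi+r+O^*(n^{-3/8}),\qquad|\Delta z|,|\Delta w|\ge\tfrac14n^{-1/4}.$$

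Since $\operatorname{tr}S=0$, (G2) gives $\langle\xi,\Delta w\rangle=O^*(n^{-3/8})$. Hence

$$\langle\Delta z,\Delta w\rangle=(s+|\Delta w|)\,O^*(n^{-3/8}),$$

so the cosine of the angle between the two steps is $O^*(n^{-1/8})$. Both steps are orthogonal to $F$. By Lemma 3.3, the quantities $P_F\mathcal R$, $\langle\mathcal R,\Delta z\rangle$ and $\langle\mathcal R,\Delta w\rangle$ are $O^*(n^{-3/8})$. Consequently

$$P_{F_+}\mathcal R=O^*(n^{-1/8}).$$

By (G3) and (5.7), $P_FJ\Delta z=O^*(n^{-3/8})$. The first equation of (5.1) and (5.8) now yield

$$g_{t_+}(z_+)-w_+=e+\omega\Delta z+\mathcal R+O^*(n^{-1/4}).$$

Since $e+\omega\Delta z\in F_+$, projection onto $F_+$ and its complement gives

$$e_+=e+\omega\Delta z+O^*(n^{-1/8}),\qquad P_+g_{t_+}(z_+)=\mathcal R+O^*(n^{-1/8}).$$

The first identity proves (c) for $e$. The second, with (4.3), (5.5) and (5.8), gives

$$\Lambda_+=t'^2-s'^2-\nu+as^2+O^*(n^{-1/8})=\Lambda+\omega^2s^2+O^*(n^{-1/8}).$$

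As $\omega^2s^2\le9\beta^4$, this proves (b) for Λ. The assertion for $d$ is in (5.8).

For the primed quantities, apply the same argument to $h_0$, the point $U^Tw$, the subspace $U^TF$ and the Gaussian vector $\xi'$. q.e.d.

**Theorem 5.1** *Assume (2.5) and the setting of this subsection. With probability at least $1-\exp(-n^{1/5})$, no run fails, and in each run, for $0\le k\le T$,*

$$\max(t_k^2,t_k'^2)\le2^{-k}\max(t_0^2,t_0'^2)+\kappa^C\beta^2\tau^2,\tag{5.9}$$

$$\big||z_k-z^*|-t_k\big|+\big||w_k-w^*|-t_k'\big|\le\kappa^C\beta\tau.\tag{5.10}$$

Proof. Rescale each run so that $\tau=1$. Since $10T\beta^4\le\beta^2/2$, Lemma 5.2(b) keeps all its states nearly balanced. A union bound over the steps gives the stated probability, and Lemma 5.2(a) gives (5.9).

In particular $t_T,t_T'\le\kappa^C\beta$. By Lemma 5.2(c), $|e_T|\le4T\beta^2\le\beta$. Since $\Lambda_T>0$,

$$|g(z_T)-w_T|\le\kappa t_T+|e_T|+|P_Tg_{t_T}(z_T)|\le\kappa t_T+\beta+t_T'\le\kappa^C\beta.$$

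The same bound holds for $|h(w_T)-z_T|$. Lemma 2.1 gives

$$|z_T-z^*|+|w_T-w^*|\le\kappa^C\beta.$$

The successive steps $\Delta z$ are mutually orthogonal, so (5.2) gives exactly $|z_T-z_k|^2=t_k^2-t_T^2$. The same is true for $w$, and (5.10) follows. q.e.d.

### 5.3 Iteration bounds

Throughout this subsection $0<\varepsilon\le1/10$. When $B$ is μ-strongly monotone and $L$-Lipschitz, we divide $A$, $B$ and $y$ by $L$. So we may assume $L=1$, and $1/\mu$ is then the condition number.

**Theorem 5.2** *Let $A$ be the normal cone operator of a self-dual cone $\mathcal K$. Let $B$ be μ-strongly monotone and 1-Lipschitz with $B(0)\ne0$, and let $n\ge(\mu\varepsilon)^{-C}$. There are parameters independent of $U$, with $\gamma=\gamma'\in[\mu,1]$, such that one run from $z_0=w_0=0$ satisfies*

$$|z_k-z^*|\le(2^{-k/2}+\varepsilon)|z^*|,\qquad\big||z_k-z^*|-t_k\big|\le\varepsilon|z^*|$$

*for all $k\le\lceil2\log_2(1/\varepsilon)\rceil$, with probability at least $1-\exp(-n^{1/5})$.*

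If $B(0)=0$, the starting point is already the solution.

Proof. Lemma 2.2 applies with $\eta=\mu/2$ and $\vartheta=0$. Here $g(z)=2\Pi_{\mathcal K}(z)-z$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. By Moreau's decomposition, $g$ is even and $|g(z)|=|z|$. Thus $d(0,t)=0$, and for $F=\{0\}$ system (4.1) becomes

$$t'^2=t^2+\beta^2\tau^2,\qquad t^2=E|h_0(t'\xi)|^2+\beta^2\tau^2,\qquad d'=0.\tag{5.11}$$

Since $h_0$ is a contraction, the first two equations have a unique positive solution, which is continuous in γ. Along the graph of $B$,

$$\langle\delta w,\delta h_0\rangle=\gamma|\delta x|^2-|\delta y|^2/\gamma.$$

Hence $d'\le0$ at $\gamma=\mu$ and $d'\ge0$ at $\gamma=1$. So (5.11) is solvable.

We have $h_0(0)=2\sqrt\gamma\,\hat x$, where $\gamma\hat x+B(\hat x)=0$. Thus $|h_0(0)|$ and $|B(0)|$ agree within a factor $\kappa^C$. Equations (5.11) give $t\le t'\le2\kappa(|h_0(0)|+2\beta\tau)$. Therefore $t,t'\le\tau$ for a suitable $\tau=\kappa^C|B(0)|$.

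Also $|h_0(0)|\le|z^*|+|w^*|=2|z^*|$, so $\tau\le\kappa^C|z^*|$. By (5.10) with $k=0$, we have $t_0,t_0'\le|z^*|+\kappa^C\beta\tau$. Now apply (5.9) and (5.10) with $\beta=\varepsilon\kappa^{-C}$. q.e.d.

For $B(x)=Mx+c$ the initialization is explicit. We have $h_0(w)=Qw+b$, where

$$Q=(\gamma I-M)(\gamma I+M)^{-1},\qquad b=-2\sqrt\gamma\,(\gamma I+M)^{-1}c.$$

The number γ solves $\operatorname{tr}Q=0$. With $a'=\|Q\|_F^2/n$,

$$t_0^2=\frac{|b|^2+(1+a')\beta^2\tau^2}{1-a'}.$$

In this case $t'$ does not enter (5.1), so the Newton equation has a single outside parameter.

For the remaining theorems we use one consequence of Proposition 4.1 and Theorem 5.1. Let $A,B$ both be η-regular, let $\kappa=\eta^{-2}$, and let $(x^*,y^*)$ be the solution. For $\bar x,\bar y\in F$, the residual ϱ is at most $\kappa^C$ times the distance of $(\bar x,\bar y)$ from the solution. If $\varrho=0$, we stop. Otherwise we balance the state, perform one run and invert (2.3). The result lies in the enlarged subspace and satisfies

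$$|x-x^*|+|y-y^*|\le\kappa^C\beta\,\big(|\bar x-x^*|+|\bar y-y^*|\big).\tag{5.12}$$

**Theorem 5.3** *Let $A,B$ be arbitrary maximal monotone operators and $n\ge\varepsilon^{-C}$. One run of at most $C\log(1/\varepsilon)$ steps on a regularized problem, with initial parameters independent of $U$, has the following property. With probability at least $1-\exp(-n^{1/5})$ it produces points with $-y\in A(x)$ and $y'\in B_U(x')$ such that*

$$|x-x'|+|y-y'|\le\varepsilon(|x^*|+|y^*|)$$

*for every solution $(x^*,y^*)$ of (1.2).*

Proof. Let $\rho=1-\varepsilon/20$. Replace $A,B$ by the operators with Cayley transforms $\rho C_A$ and $\rho C_B$. These are $\varepsilon/80$-regular. Let $(\hat u,\hat v)$ solve

$$\hat v=\rho C_A(\hat u),\qquad\hat u=\rho C_{B_U}(\hat v).$$

For a solution of (1.2), put $R_*=|x^*|+|y^*|$, $u^*=x^*-y^*$ and $v^*=x^*+y^*$. Then

$$|\hat v-v^*|\le\rho|\hat u-u^*|+(1-\rho)R_*,$$

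and the same holds with $u$ and $v$ exchanged. Hence $|\hat u|,|\hat v|\le2R_*$, and

$$|\hat v-C_A(\hat u)|+|\hat u-C_{B_U}(\hat v)|\le\varepsilon R_*/4.$$

Apply (5.12) to the regularized problem with $\bar x=\bar y=0$ and $\beta=\varepsilon^C$. We obtain $(u,v)$ with $|u-\hat u|+|v-\hat v|\le\varepsilon R_*/4$. By nonexpansiveness,

$$|v-C_A(u)|+|u-C_{B_U}(v)|\le\varepsilon R_*.$$

Take $x=(I+A)^{-1}u$, $y=x-u$, $x'=(I+B_U)^{-1}v$ and $y'=v-x'$. Up to sign, $x-x'$ and $y-y'$ are half the difference and half the sum of these two residual vectors. q.e.d.

**Theorem 5.4** *Let $A$ be maximal monotone, let $B$ be μ-strongly monotone and 1-Lipschitz, and let $n\ge(\mu^{-1}\log(1/\varepsilon))^C$. Suppose that (4.1) is solved before each run. Then $C\log(1/(\mu\varepsilon))$ steps in total, on a rescaled problem, give*

$$|x-x^*|+|y-y^*|\le\varepsilon(|x^*|+|y^*|)$$

*with probability at least $1-\exp(-n^{1/5})$. Each system (4.1) has $O(\log(1/(\mu\varepsilon)))$ unknowns.*

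Proof. Let $\rho^4=1-\mu/2$. Then $C_B$ is $\rho^2$-Lipschitz. Thus $\rho C_A$ and $v\mapsto C_B(v/\rho)$ are ρ-Lipschitz, and they are the Cayley transforms of $\mu/32$-regular operators. This rescaling commutes with $U$, and the new problem has the solution $(u^*,\rho v^*)$.

Take $\beta=\kappa^{-C}$ so small that the factor in (5.12) is at most $1/\kappa$. Start from the origin, and begin each later run from the result of the preceding one. Each run has $O(\log\kappa)$ steps. After $O(1+\log(1/\varepsilon)/\log\kappa)$ runs,

$$|u-u^*|\le\tfrac\varepsilon2(|x^*|+|y^*|).$$

The total number of steps is at most $n^{1/50}$ by the assumption on $n$, and $\dim F$ is at most twice that number. Finally take $x=(I+A)^{-1}u$ and $y=x-u$. Both are nonexpansive functions of $u$. q.e.d.

## Appendix

### A. Proof of Proposition 4.1

We apply Brouwer's theorem to

$$(\gamma,\gamma',t,t')\in[\eta,1/\eta]^2\times[\beta\tau,\tau]^2.$$

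For given parameters, the pair $(P_Fg_t,P_Fh_{t'})$ on $F$ is admissible. By Lemma 2.1, there is a unique $(z,w)\in F^2$ with $e=e'=0$, and it depends continuously on the parameters.

Let χ be $1/n$ times the expected trace of the Jacobian of $(\gamma I+A)^{-1}$ at $\sqrt\gamma(z+t\xi)$. By (2.3),

$$d=\sqrt{\gamma/\gamma'}\,\big((\gamma+\gamma')\chi-1\big).$$

Suppose that this Jacobian sends $u\ne0$ to $p$, and put $q=u-\gamma p$. Then $\langle p,q\rangle\ge\eta(|p|^2+|q|^2)$. So both $\langle p,q\rangle/|p|^2$ and $|q|^2/\langle p,q\rangle$ lie in $[\eta,1/\eta]$. Averaging over ξ and over $u$ in an orthonormal basis gives

$$\frac1\chi-\gamma=\frac{E\big(\gamma\langle p,q\rangle+|q|^2\big)}{E\big(\gamma|p|^2+\langle p,q\rangle\big)}\in[\eta,1/\eta].$$

Define $\chi'$ in the same way from $B_U,\gamma',w,t'$, and put

$$\hat t^{\,2}=\nu'+|Ph_{t'}(w)|^2+\beta^2\tau^2,\qquad\hat t'^{\,2}=\nu+|Pg_t(z)|^2+\beta^2\tau^2.$$

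The continuous map

$$(\gamma,\gamma',t,t')\mapsto\big(1/\chi'-\gamma',\ 1/\chi-\gamma,\ \min(\hat t,\tau),\ \min(\hat t',\tau)\big)$$

sends the box to itself. At a fixed point, $d=d'=0$, $t\le\hat t$ and $t'\le\hat t'$. It remains to show that $\hat t,\hat t'\le\tau$.

Let $(\bar z,\bar w)\in F^2$ correspond to $(\bar x,\bar y)$ under (2.3). Then

$$|g(\bar z)-\bar w|+|h(\bar w)-\bar z|\le\kappa^C\varrho.$$

Now put $p=z-\bar z$, $q=w-\bar w$, $\Sigma=|p|+|q|+t+t'$ and $Z=z+t\xi$. Since $e=0$ and $d=0$,

$$E|Z-\bar z|^2=|p|^2+t^2,\qquad E|g(Z)-\bar w|^2=|q|^2+\hat t'^{\,2}-\beta^2\tau^2,$$

$$E\langle Z-\bar z,\,g(Z)-\bar w\rangle=\langle p,q\rangle.$$

The analogous identities hold for $h$. Apply (2.1) to $Z,\bar z$ and to $w+t'\xi,\bar w$, and take expectations. With $\Gamma=\beta^2\tau^2+\kappa^C\varrho(\Sigma+\varrho)$, this gives

$$|q|^2+\hat t'^{\,2}+\vartheta\langle p,q\rangle\le|p|^2+t^2+\Gamma,$$

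$$|p|^2+\hat t^{\,2}-\vartheta\langle p,q\rangle\le(1-1/\kappa)(|q|^2+t'^2)+\Gamma.$$

Adding and using $t\le\hat t$, $t'\le\hat t'$, we get $|q|^2+\hat t'^{\,2}\le2\kappa\Gamma$. The Lipschitz bound for $h$ gives

$$(|p|^2+\hat t^{\,2})^{1/2}\le\kappa(|q|+t')+\kappa^C\varrho+\beta\tau.$$

Together these imply $\Sigma+\hat t+\hat t'\le\kappa^{C_1}(\varrho+\beta\tau)$ for an absolute constant $C_1$. Choose $\tau=\kappa^{C_1+1}\varrho$. Since $\beta\le\kappa^{-C_1-1}$ by (2.5), the right side is at most τ. Hence $t=\hat t$ and $t'=\hat t'$, which proves (4.1). q.e.d.
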